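# Closed-Form Dividend Barriers for Two Collaborating Business Lines with Costly Transfers, a Cost-of-Capital Criterion, and Solvency Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer runs two business lines whose reserves are correlated Brownian motions. A line that runs out of capital must be rescued by the other, and each transfer carries a proportional cost, so the control problem does not reduce to one dimension. We maximize expected dividends net of transfer costs and of a charge on the capital held, with discretionary dividends forbidden below solvency floors. For all volatilities and all correlations in $(-1,1)$, and for costs and floors in explicit ranges, we obtain the value function and an optimal strategy in closed form. The two dividend barriers are curves traced by a single Cauchy integral. For symmetric lines they are given by incomplete beta functions. Removing the floors changes the value by an amount that is exponentially small as the costs vanish. The same barriers are asymptotically optimal, with error bounds, for the discounted dividend criterion when margins are thin or refinancing is cheap and the transfer costs are scaled accordingly.

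## 1 Introduction

De Finetti (1957) proposed to value an insurer by the dividends it can pay before ruin. For one line with a Brownian reserve, the solution is an explicit barrier (Jeanblanc-Picqué and Shiryaev, 1995; Asmussen and Taksar, 1997). It remains explicit when proportional reinsurance is added (Højgaard and Taksar, 1999).

With two lines, capital can be moved to the line in distress. Albrecher et al. (2017) study such collaboration for compound Poisson reserves and introduce strategies that pay dividends on a curve. Gu et al. (2018) treat the diffusion model with compulsory rescue, with and without transfer costs, and Grandits (2019) makes the rescue optional. Boonen, Dela Vega and Zou (2025), whose paper is our starting point, add reinsurance and bounded dividend rates; see also Boonen and Dela Vega (2025) and Boonen, Dela Vega and Garces (2026). In these last three papers transfers are free. The value then depends only on the aggregate reserve, and the Hamilton–Jacobi–Bellman (HJB) equation is an ordinary differential equation. The 2026 paper lists costly transfers as a direction for further work.

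A transfer cost destroys this reduction. What remains is a singular control problem in the plane with nondegenerate noise and two unknown curves. For problems of this type there are regularity theorems and qualitative descriptions (Soner and Shreve, 1989; Budhiraja and Ross, 2008; Chen and Qian, 2026; Jeon et al., 2026). The explicit solutions that we know rely on a reduction to one variable or on a coordinate without noise, as in De Angelis et al. (2014). We know of no earlier formula for the optimal barriers of two lines with costly transfers.

This paper gives such a formula. Our exact results concern a cost-of-capital criterion, in which the shareholders pay a running charge on the reserves in place of discounting. As in Paulsen (2003), a solvency floor restricts dividends when the reserve is low. The contributions are the following.

1. For an explicit two-parameter family of transfer costs, and floors in an explicit interval, we solve the cost-of-capital problem in closed form (Theorem 3.1). Each line pays dividends when the aggregate reserve reaches a threshold that increases with the other line's reserve. The area between each barrier and the free-transfer barrier is exactly proportional to a transfer cost.

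2. The family contains all sufficiently small pairs of positive costs. The lowest permitted floors are exponentially small as the costs vanish, and so is the gain from dropping the floors and the duty to rescue (Theorem 3.3).

3. For equal volatilities and equal costs, we express the range of costs covered and the barriers through beta functions (Theorem 3.4). Beyond an explicit cost, a barrier is no longer monotone in the plane of the two reserves.

4. The same barriers are asymptotically optimal for discounted dividends in two regimes, with transfer costs scaled accordingly. One is de Finetti's problem with thin margins (Theorem 3.5). The other has arbitrary positive margins, proportional reinsurance, and a small fixed cost of refinancing (Theorem 3.6).

The method adapts the hodograph idea from the theory of seepage (Polubarinova-Kochina, 1962), which Baiocchi (1972) connected with obstacle problems. It also uses the classical solution of mixed boundary value problems by Cauchy integrals (Muskhelishvili, 1953). The new observation is that the transfer condition on an axis and smooth fit on the adjacent barrier impose the same linear condition on the Hessian of the value function. The Hessian therefore maps the unknown region conformally onto a known wedge.

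Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples. Section 5 contains the proofs, and Section 6 concludes.

## 2 Model

Let $(B_1,B_2)$ be a Brownian motion with unit variances and correlation $\rho\in(-1,1)$, on a filtered space satisfying the usual conditions. Line $j\in\{1,2\}$ has expected profit rate $\mu_j>0$ and volatility $\sigma_j>0$. Fix a rate $\beta>0$, and write
$$j'=3-j,\qquad \mu=\mu_1+\mu_2,\qquad \sigma^2=\sigma_1^2+2\rho\sigma_1\sigma_2+\sigma_2^2 .$$
The reserves are $X=(X_1,X_2)$, with $X(0-)=x\in\mathbb R_+^2$. We put $s=x_1+x_2$ and $S=X_1+X_2$. The ruin time is $\tau=\inf\{t\ge0:S(t)=0\}$.

The manager makes two decisions for each line.

1. *Dividends.* $C_j(t)$ is the cumulative discretionary dividend paid by Line $j$.
2. *Transfers.* $L_j(t)$ is the cumulative capital that Line $j$ receives from Line $j'$. Each unit received costs $\varepsilon_j>0$.

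**Definition 2.1.** Fix a money scale $b>0$ and floors $\ell_1,\ell_2\in(0,1)$. A strategy is *admissible* if:

(i) $C_j$ and $L_j$ are adapted, nondecreasing, càdlàg, and zero at time $0-$;

(ii) $X(t)\in\mathbb R_+^2$ for $t\le\tau$, so that rescue is compulsory;

(iii) $\int\mathbf 1_{\{S(t)<b\ell_j\}}\,dC_j(t)=0$ for $j=1,2$.

**Problem I (cost of capital).** Here $b=\mu/\beta$. Each line hands its expected profit to the shareholders as it accrues, so that
$$X_j(t)=x_j+\sigma_jB_j(t)-C_j(t)+L_j(t)-L_{j'}(t).$$
The shareholders pay the transfer costs, and a charge $\beta$ per unit of reserve and of time. The value function is
$$V^{\rm I}(x)=\sup\mathbb E\Big[\int_0^\tau(\mu-\beta S(t))\,dt+\sum_j\big(C_j(\tau)-\varepsilon_jL_j(\tau)\big)\Big].$$
We show in Section 5 that the expectation is well defined in $[-\infty,\infty)$.

**Problem II (de Finetti).** Again $b=\mu/\beta$. Profits accumulate in the reserves, and the sending line bears the transfer cost:
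$$dX_j=\mu_j\,dt+\sigma_j\,dB_j-dC_j+dL_j-(1+\varepsilon_{j'})\,dL_{j'},$$
$$V^{\rm II}(x)=\sup\mathbb E\int_{[0,\tau]}e^{-\beta t}\,d(C_1+C_2).$$

**Problem III (reinsurance and refinancing).** Here $b$ is a small parameter. In Problem II, replace $\mu_j\,dt+\sigma_j\,dB_j$ by $q_j(\mu_j\,dt+\sigma_j\,dB_j)$, where $q_j\in[0,1]$ is a progressively measurable retention. Whenever $S$ reaches zero, the shareholders either close the business or restart it at a point $y\ne0$ of their choice, at the price $y_1+y_2+\varphi$. The expected discounted refinancing payments must be finite. The value $V^{\rm III}$ is the supremum of expected discounted dividends less these payments.

**Remark 2.2.** The *unrestricted* versions of Problems I and II drop (iii), and let the manager close the business at any stopping time not exceeding $\tau$, for instance by declining a rescue. They include stopping at the first ruin of a line. We denote their values by $\widehat V^{\rm I}$ and $\widehat V^{\rm II}$.

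Define
$$\eta=\frac{2\beta b^2}{\sigma^2},\qquad \kappa_j=\frac{\varepsilon_j}{\eta},\qquad \kappa=\kappa_1+\kappa_2,\qquad 
\mathcal L=\frac{\sigma_1^2\partial_{11}+2\rho\sigma_1\sigma_2\partial_{12}+\sigma_2^2\partial_{22}}{\sigma^2}.$$
Subscripts on the functions $W$, $F$ and $\Psi$ below denote partial derivatives. If we write $V^{\rm I}(x)=s+b\eta W(x/b)$, the HJB inequalities of Problem I become
$$\mathcal LW\le s-1,\qquad W_j-W_{j'}\le\kappa_j,\qquad W_j\ge0\ \text{ on }\{s\ge\ell_j\},$$
with $W(0)=0$. With free transfers, the solution is $(1-(1-s)_+^3)/6$, and the barrier is the line $s=1$.

## 3 Analytical Solutions

Consider the triangle with sides $\sigma_1,\sigma_2,\sigma$, and let $\pi\gamma_1,\pi\gamma_2,\pi\alpha$ be the opposite angles. Thus $\gamma_1+\gamma_2+\alpha=1$ and $\cos\pi\alpha=-\rho$. Set
$$\zeta_1=1-i\cot\pi\gamma_1,\qquad \zeta_2=1+i\cot\pi\gamma_2,\qquad \chi=\cot\pi\gamma_1+\cot\pi\gamma_2>0,\qquad \nu=ie^{-i\pi\gamma_2}.$$
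Then
$$\zeta_2-\zeta_1=i\chi,\qquad |\zeta_j|=1/\sin\pi\gamma_j,\qquad \zeta_2=|\zeta_2|\nu,\qquad \zeta_1=|\zeta_1|\nu e^{-i\pi\alpha}.$$
The law of sines gives $\sigma_1|\zeta_1|=\sigma_2|\zeta_2|$, and hence $\sigma_1^2\zeta_1^2+2\rho\sigma_1\sigma_2\zeta_1\zeta_2+\sigma_2^2\zeta_2^2=0$. In the coordinate $z=\zeta_1x_1+\zeta_2x_2$ we have $\operatorname{Re}z=s$, and it follows that $\mathcal L$ is the Laplacian.

We first motivate the formulas; the proofs do not use this paragraph. Where no dividends are paid, $W$ is a cubic in $s$ plus a harmonic function. Hence $W_{jm}=s-1+\operatorname{Re}(\zeta_j\zeta_mw)$ for some holomorphic $w$. On the axis $x_2=0$, the difference $W_2-W_1$ is constant, so $W_{11}=W_{12}$. On the barrier of Line 1, smooth fit gives $W_{11}=W_{12}=0$. On both pieces, therefore, $\zeta_1w$ is real, and on the other two pieces $\zeta_2w$ is real. This suggests that $w$ maps the unknown region onto a wedge. The inverse map then solves a linear problem: $z$ lies on an axis, or $\operatorname{Re}z=1-\zeta_jw$.

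### 3.1 The cost-of-capital problem

Let $\mathbb H$ be the upper half-plane. All powers on $\overline{\mathbb H}$ use arguments in $[0,\pi]$. For parameters $k\in(0,1)$ and $A>0$, define
$$w(\xi)=A\bar\nu(\xi-k)^\alpha,\qquad 
\omega(r)=\begin{cases}\zeta_1w(r)=A|\zeta_1|(k-r)^\alpha,& r\le k,\\ \zeta_2w(r)=A|\zeta_2|(r-k)^\alpha,& r\ge k.\end{cases}$$
Let $v(r)=r^{-\gamma_1}(1-r)^{-\gamma_2}$, $M_0=\int_0^1v\,dr$ and $M=\int_0^1(1-\omega)v\,dr$. Our main object is
$$Z(\xi)=\frac{\nu}{\pi}\,\xi^{\gamma_1}(\xi-1)^{\gamma_2}\int_0^1\frac{(1-\omega(r))\,v(r)}{\xi-r}\,dr .\tag{3.1}$$
We call $(k,A)$ *feasible* if
$$\alpha M+\int_0^1\omega'(r)(1-r)v(r)\,dr>0,\qquad \alpha M-\int_0^1\omega'(r)\,r\,v(r)\,dr>0.\tag{3.2}$$
For fixed $k$, both expressions are affine in $A$ and positive at $A=0$.

Define $x(\xi)\in\mathbb R^2$ by $Z(\xi)=\zeta_1x_1(\xi)+\zeta_2x_2(\xi)$, using boundary values for real $\xi$. Put
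$$\Omega=x(\mathbb H),\qquad \Gamma_1=x([0,k]),\qquad \Gamma_2=x([k,1]),\qquad x^*=x(k).$$

**Theorem 3.1.** *Let $(k,A)$ be feasible.*

1. *The map $x(\cdot)$ is a homeomorphism of $\overline{\mathbb H}\cup\{\infty\}$ onto $\overline\Omega\subset\mathbb R_+^2$. The boundary of $\Omega$ consists of a segment of each axis and the two curves*
$$\Gamma_j=\{s=u_j(x_{j'}),\ 0\le x_{j'}\le x^*_{j'}\}.$$
*Each $u_j$ is $C^1$ and strictly increasing, with $u_j(0)>0$ and $u_j(x^*_{j'})=1$. The rest of the quadrant is covered by*
$$R_j=\{x_{j'}\le x^*_{j'},\ s\ge u_j(x_{j'})\},\qquad R_0=\{x_1\ge x_1^*,\ x_2\ge x_2^*\}.$$

2. *Define $W$ on $\overline\Omega$ by*
$$W(x(\xi))=\frac{1-(1-s)^3}{6}+\operatorname{Re}\int_\infty^\xi f\,dZ,\qquad f(\xi)=\int_k^\xi w\,dZ.\tag{3.3}$$
*Extend it to be independent of $x_j$ on $R_j$ and constant on $R_0$. Then $W$ is continuous on $\mathbb R_+^2$ and $C^2$ away from the origin. On the $x_j$-axis, $W_j$ has exactly one zero $\ell_j^*$ in $(0,u_j(0))$.*

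3. *Suppose that the scaled costs and the floors satisfy*
$$\kappa_j=\frac{\sigma^2}{\sigma_j^2}\int_0^{x_j^*}\big(1-u_{j'}(y)\big)\,dy,\qquad j=1,2,\tag{3.4}$$
$$\ell_j^*\le\ell_j\le u_j(0),\qquad j=1,2.\tag{3.5}$$
*Then*
$$V^{\rm I}(x)=s+b\eta W(x/b),$$
*and the following barrier strategy, described in units of $b$, is optimal. At time zero, Line $j$ pays $s-u_j(x_{j'})$ if $x\in R_j$, and both lines pay down to $x^*$ if $x\in R_0$. Afterwards $X$ is continuous and is kept in $\overline\Omega$. Line $j$ pays only when $X\in\Gamma_j$, and receives capital only when $X_j=0$.*

**Remark 3.2.** The integral in (3.4) is the area between $\Gamma_{j'}$ and the free-transfer barrier $s=1$, taken over $0\le x_j\le x_j^*$. The floors do not enter the formulas, but they cannot simply be omitted. The proof shows that $W<0$ near the origin, where transfers are so frequent that the shareholders would prefer to liquidate.

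The next theorem describes the costs covered and measures the effect of the floors. Unless stated otherwise, $K$ denotes a positive constant that depends only on $\rho$ and $\sigma_1/\sigma_2$, and that may change from line to line.

**Theorem 3.3.**

1. *For a feasible pair, the costs (3.4) satisfy $\kappa=\chi\alpha AM$, where $M_0/2<M<M_0$.*
2. *Every $(\kappa_1,\kappa_2)\in(0,\infty)^2$ with $\kappa\le1/K$ arises from a feasible pair.*
3. *For a feasible pair, $\ell_j^*\le Ke^{-1/(K\kappa)}$ and $u_j(0)\ge1-K\kappa$. Thus, for any fixed floors in $(0,1)$, Theorem 3.1 applies to all sufficiently small positive costs.*
4. *Under (3.2) and (3.4), the unrestricted value satisfies*
$$0\le\widehat V^{\rm I}(x)-s-b\eta W(x/b)\le Kb\eta\,e^{-1/(K\kappa)},\qquad x\in\mathbb R_+^2.$$

For symmetric lines the integrals can be evaluated. Let $\mathrm B$ be the beta function and $I_y$ the regularized incomplete beta function.

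**Theorem 3.4.** *Let $\sigma_1=\sigma_2$, and put $\gamma=(1-\alpha)/2$ and $H=\alpha4^\alpha\cos(\pi\gamma)\,\mathrm B(1-\gamma,1-\gamma)$. Suppose that $0<\kappa_1=\kappa_2<H/4$, and let $\Lambda\in(0,\frac12)$ solve $H\Lambda(1-\Lambda)=\kappa_1$. Then $(k,A)=(\frac12,\,4^\alpha\Lambda\sin\pi\gamma)$ is feasible and satisfies (3.4). The barrier $\Gamma_1$ is the curve*
$$\begin{aligned}x_1&=\tfrac12\big(1+I_y(\tfrac12,\gamma)\big)-2^\alpha\Lambda\,y^{\alpha/2}I_y(\gamma,\gamma),\\
x_2&=\tfrac12\big(1-I_y(\tfrac12,\gamma)\big)-2^\alpha\Lambda\,y^{\alpha/2}\big(1-I_y(\gamma,\gamma)\big),\end{aligned}\qquad 0\le y\le1,\tag{3.6}$$
*and $\Gamma_2$ is its mirror image in the diagonal.*

### 3.2 The discounted problems

In Problems II and III, the barrier strategy uses the same region $b\overline\Omega$ with the dynamics of the problem at hand. In Problem II we have $\eta=2\mu^2/(\beta\sigma^2)$, so a small $\eta$ means thin margins.

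**Theorem 3.5.** *Assume (3.2), (3.4), (3.5) and $\eta\le1/K$. Then, for all $x\in\mathbb R_+^2$,*
$$\big|V^{\rm II}(x)-s-b\eta W(x/b)\big|\le Kb\eta^2\log(1/\eta),$$
*and the payoff of the barrier strategy satisfies the same estimate. If also $\kappa\le1/K$, the estimate holds for $\widehat V^{\rm II}$ after adding $Kb\eta e^{-1/(K\kappa)}$ to its right side.*

**Theorem 3.6.** *Fix $\mu_j,\sigma_j,\rho,\beta$. Fix $(k,A)$, $\kappa_j$ and $\ell_j$ satisfying (3.2), (3.4) and (3.5). Suppose that $\overline W:=\max W>0$, which holds if $\kappa\le1/K$. Let $b\to0$, with $\varepsilon_j=\eta\kappa_j$ and $\varphi=b\eta\overline W$. Then, uniformly in $x$,*
$$V^{\rm III}(x)=s+\frac\mu\beta-b+O\big(b^2\log(1/b)\big),\qquad\text{where}\quad b=\Big(\frac{\sigma^2\varphi}{2\beta\overline W}\Big)^{1/3}.$$
*The same expansion holds for the payoff of the barrier strategy that buys no reinsurance and always restarts at $b\bar x$, where $\bar x\in\overline\Omega$ maximizes $W$.*

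The exponent $1/3$ is that of the one-account model of Miller and Orr (1966). The two-dimensional solution supplies the constant and the strategy.

## 4 Numerical Examples

Take $\sigma_1=\sigma_2=1$, $\rho=0$, $\mu_1=\mu_2=0.05$ and $\beta=0.1$ in Problem I. Then $b=1$, $\eta=0.1$, $\alpha=\frac12$, $\gamma=\frac14$ and $H\approx1.198$. Theorem 3.4 covers equal transfer costs up to just under $3\%$. The barrier $\Gamma_1$ always ends at $x^*=(0.5,0.5)$. The table lists two more of its points.

| $\Lambda$ | cost $\varepsilon_j$ | point at $y=1$ | point at $y=\frac12$ |
|---|---|---|---|
| $0$ (free transfers) | $0$ | $(1,\,0)$ | $(0.658,\,0.342)$ |
| $0.10$ | $1.08\%$ | $(0.859,\,0)$ | $(0.599,\,0.282)$ |
| $0.25$ | $2.25\%$ | $(0.646,\,0)$ | $(0.510,\,0.193)$ |
| $0.40$ | $2.88\%$ | $(0.434,\,0)$ | $(0.421,\,0.104)$ |

Modest costs change the strategy substantially. In the last row, a line whose partner is empty retains less than half of what it would retain under free transfers. In the second row, the lowest permitted floor is $\ell_j^*\approx10^{-3}$.

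The shape of the barrier also changes. For any $\rho$, expanding (3.6) at the corner gives
$$x_1-\frac12=\frac{1-\Lambda/\gamma}{\mathrm B(\frac12,\gamma)}\,y^{1/2}+O(y^{3/2}).$$
If $\Lambda<\gamma$, then near $x^*$ Line 1 retains less capital as its partner becomes richer. If $\Lambda>\gamma$, it retains more. Since $\Gamma_1$ always leaves the axis with slope $-1$ (Lemma 5.3), the barrier is not monotone in the second case.

## 5 Proofs of the Main Results

The substitution $\xi\mapsto1-\bar\xi$, $z\mapsto\bar z$, $k\mapsto1-k$ exchanges the two lines in all the formulas of Section 3. We therefore prove symmetric statements for one index only.

We use the Plemelj–Privalov theorem in the following form (Muskhelishvili, 1953). Let $h$ be real, integrable, compactly supported, and Hölder continuous on an open interval $J$. Then $\int h(r)(\xi-r)^{-1}dr$ extends continuously from $\mathbb H$ to $\mathbb H\cup J$, and its imaginary part on $J$ is $-\pi h$.

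### 5.1 Proof of Theorem 3.1

#### Differentiating the Cauchy integral.

Define
$$D(\xi)=-\frac\nu\pi\,\xi^{\gamma_1-1}(\xi-1)^{\gamma_2-1},\qquad Q(\xi)=\alpha M-\int_0^1\frac{\omega'(r)\,r(1-r)v(r)}{\xi-r}\,dr.$$
The function $D$ is a positive multiple of $\zeta_1$ on $(-\infty,0)$, of $i$ on $(0,1)$, and of $-\zeta_2$ on $(1,\infty)$. The function $Q$ is holomorphic off $[0,1]$, including at infinity, and is continuous on $\overline{\mathbb H}\setminus\{k\}$.

Condition (3.2) says that $Q(0)>0$ and $Q(1)>0$. Since $(r-k)\omega'=\alpha\omega$,
$$kQ(0)+(1-k)Q(1)=\alpha(2M-M_0),\qquad\text{so}\qquad M_0/2<M<M_0.\tag{5.1}$$

**Lemma 5.1.** *We have $Z'=DQ$. The function $Z$ is continuous on $\overline{\mathbb H}\cup\{\infty\}$, with $Z(\infty)=0$, and*
$$Z\in\zeta_1\mathbb R\ \text{ on }(-\infty,0],\qquad \operatorname{Re}Z=1-\omega\ \text{ on }[0,1],\qquad Z\in\zeta_2\mathbb R\ \text{ on }[1,\infty).\tag{5.2}$$
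*The function $Y=Z+\zeta_1\zeta_2w$ has real part $1$ on $(0,1)$ and extends analytically across this interval.*

*Proof.* Put $E(\xi)=\xi^{\gamma_1}(\xi-1)^{\gamma_2}$. Direct differentiation gives
$$\frac{\xi(\xi-1)}{E(\xi)}\,\partial_\xi\frac{E(\xi)}{\xi-r}=-\alpha+\frac1{v(r)}\,\partial_r\frac{r(1-r)v(r)}{\xi-r}.$$
Multiplying by $(1-\omega)v$ and integrating by parts yields $Z'=DQ$.

Continuity on $(0,1)$ follows from the Plemelj–Privalov theorem. At $0$ and $1$ it follows from the integrability of the singularities of $DQ$. At infinity, $Z=O(|\xi|^{-\alpha})$.

Outside $[0,1]$ the integral in (3.1) is real, while on $(0,1)$ its prefactor equals $i/(\pi v)$. This gives (5.2). Finally, $\operatorname{Re}(\zeta_1\zeta_2w)=\omega$ on the real line, so the claim on $Y$ follows by Schwarz reflection. ∎

#### Counting zeros.

The next lemma turns the two inequalities (3.2) into sign information on the whole boundary.

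**Lemma 5.2.** *(a) $Q>0$ on $\mathbb R\setminus(0,1)$.*

*(b) The function $N=(Z'+\zeta_1^2w')/D$ is real on $(-\infty,k)$. There is $r_1<0$ such that $N<0$ on $(-\infty,r_1)$ and $N>0$ on $(r_1,k)$.*

*Proof.* (a) On the upper edge of $(0,1)$ we have $\operatorname{Im}Q=\pi\omega'r(1-r)v$, which is nonzero for $r\ne k$. Near $k$, in $\overline{\mathbb H}$,
$$Q=\frac{Y'-\zeta_1\zeta_2w'}{D}=c\,e^{i\pi\gamma_1}(\xi-k)^{\alpha-1}+O(1)\qquad\text{for some }c>0.$$
The leading term has argument in $[-\pi\gamma_2,\pi\gamma_1]$. Also $Q(0),Q(1)>0$ and $Q(\bar\xi)=\overline{Q(\xi)}$.

Hence $Q$ omits $(-\infty,0]$ on the contour that follows both edges of $[0,1]$ and passes around $k$ on small semicircles. By the argument principle, $Q$ has no zero off $[0,1]$. It is real on $\mathbb R\setminus(0,1)$ and positive at $0$ and $1$, which proves (a).

(b) On $(-\infty,0)$, both $\zeta_1^2w'=\zeta_1\omega'$ and $D$ are real multiples of $\zeta_1$, so $N$ is real. On $(0,k)$ we have $\operatorname{Re}(Z+\zeta_1^2w)=1$ and $D\in i\mathbb R$, so $N$ is real again. It is continuous at $0$, with $N(0)=Q(0)>0$. By reflection, $N$ is holomorphic on $\mathbb C\setminus[k,\infty)$.

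We follow $\arg N$ along the upper half of the boundary of this slit plane.

- Near $k$,
$$N=\frac{Y'-i\chi\zeta_1w'}{D}=c\,e^{i\pi(1-\alpha)}(\xi-k)^{\alpha-1}+O(1)\qquad\text{for some }c>0.\tag{5.3}$$
Along a small semicircle traversed from left to right, $\arg N$ moves from $0$ to approximately $\pi(1-\alpha)$.
- On $(k,1)$, the term $Y'/D$ is real, and $-i\chi\zeta_1w'/D$ has argument $\pi(1-\alpha)$. Thus $\operatorname{Im}N>0$. Since $N(1)=Q(1)>0$, the argument returns to $0$.
- On $(1,\infty)$, $N$ is the sum of $Q>0$ and a term of argument $\pi(1-2\alpha)\in(-\pi,\pi)$, whose modulus grows like $r^{2\alpha}$. Thus $N\neq0$, and $\arg N$ tends to $\pi(1-2\alpha)$.
- On a large semicircle, $N$ is asymptotic to a positive multiple of $e^{i\pi(1-2\alpha)}\xi^{2\alpha}$. The argument therefore ends at $\pi$.

The lower half contributes the same increment, so $N$ has exactly one zero in $\mathbb C\setminus[k,\infty)$. Since $N(0)>0$ and $N(r)\to-\infty$ as $r\to-\infty$, this zero is real and negative. ∎

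#### Determining the shape of $\Omega$.

**Lemma 5.3.** *Item 1 of Theorem 3.1 holds. Moreover, $u_j'(0)=0$ and $u_j'(x_{j'}^*)=1$.*

*Proof.* By Lemma 5.2(a), $Z'$ is a positive multiple of $\zeta_1$ on $(-\infty,0)$ and of $-\zeta_2$ on $(1,\infty)$. Together with (5.2), this shows that $s=\operatorname{Re}Z$ increases strictly from $0$ to $1$ on $(-\infty,k]$, and decreases strictly to $0$ on $[k,\infty)$.

On $(0,k)$ we have $Z'=i|D|N-\zeta_1\omega'$. Since $i=(\zeta_2-\zeta_1)/\chi$,
$$x_2'=|D|N/\chi>0,\qquad s'=|\omega'|>0.$$
So $\Gamma_1$ is the graph of a strictly increasing function $u_1$, with $u_1'=\chi|\omega'|/(|D|N)$. This derivative tends to $0$ as $r\downarrow0$. By (5.3), it tends to $1$ as $r\uparrow k$.

Next we prove injectivity. For $t>1$, the bounded harmonic function $\operatorname{Re}[Z(k+t(\xi-k))-Z(\xi)]$ is nonpositive on $\mathbb R$, and hence on $\mathbb H$. Letting $t\downarrow1$ and using the strong maximum principle gives
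$$\operatorname{Re}[(\xi-k)Z'(\xi)]<0\qquad\text{on }\mathbb H.$$
Thus the derivative of $Z$ with respect to $\log(\xi-k)$ has negative real part on a strip. Integrating along segments, as in the Noshiro–Warschawski criterion, shows that $Z$ separates any two points of the closed strip that do not lie on the same edge. Points on the same edge are separated by $s$. By the maximum principle, $s=1$ only at $k$, and $s=0$ only at $\infty$. Hence $Z$ is a homeomorphism onto a closed Jordan domain.

Let $p_j$ be zero on $[0,u_j(0)]$ and the inverse of $u_j$ on $[u_j(0),1]$. Each level $s\in(0,1)$ contains exactly two boundary points. One has $x_2=p_1(s)$, and the other has $x_1=p_2(s)$. They are distinct, so $p_1(s)+p_2(s)\neq s$. Since $p_1+p_2$ vanishes for small $s$, continuity gives $p_1(s)+p_2(s)<s$ on $(0,1)$. Therefore
$$\Omega=\{0<s<1,\ x_2>p_1(s),\ x_1>p_2(s)\}\subset\mathbb R_+^2.$$
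Level by level, the sets $\overline\Omega,R_0,R_1,R_2$ cover the quadrant and have disjoint interiors. ∎

#### Verifying the HJB inequalities.

We first record two estimates. We have $\omega<1$ on $[0,1]$, and $\max(k,1-k)\ge\frac12$, so $A\le K$. Formula (3.1) gives $|Z|\le K|\xi|^{-\alpha}$ for $|\xi|\ge2$. For $|\xi|\le2$ we have $|w|\le KA$ and $s\le1$. Hence
$$|w|\le KA/s\qquad\text{on }\overline{\mathbb H}.\tag{5.4}$$
Also, $wZ'=-\alpha AM/(\pi\xi)+O(|\xi|^{-2})$ at infinity, so
$$f(\xi)=-\frac{\alpha AM}{\pi}\log\xi+\text{const}+o(1).\tag{5.5}$$
In particular, the integral in (3.3) converges, and $W$ is continuous at the origin with $W(0)=0$.

**Lemma 5.4.** *Item 2 of Theorem 3.1 holds. With $\kappa_j$ given by (3.4), the following hold on $\mathbb R_+^2\setminus\{0\}$.*

*(a) $\mathcal LW\le\min(s-1,0)$, and $\mathcal LW=s-1$ on $\overline\Omega$.*

*(b) $W_j-W_{j'}\le\kappa_j$, with equality on $\{x_j=0\}$.*

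*(c) $W_j=0$ on $R_j\cup R_0$, and $W_j\ge0$ on $\{s\ge\ell_j^*\}$.*

*(d) $|W|\le K$, $\ -KA\log^+(1/s)\le W_j\le K$, and $|\nabla^2W|\le K(1+1/s)$.*

*Proof.* In $\Omega$ we have $\mathcal LW=s-1$ and
$$W_j=\tfrac12(1-s)^2+\operatorname{Re}(\zeta_jf),\qquad W_{jm}=s-1+\operatorname{Re}(\zeta_j\zeta_mw).\tag{5.6}$$
These derivatives extend continuously to $\overline\Omega\setminus\{0\}$, and all of them vanish at $x^*$. On the image of $(-\infty,k]$ we have $\zeta_1w=\omega$, so
$$W_{11}=W_{12}=s-1+\omega.\tag{5.7}$$
On $\Gamma_1$ this expression is zero. Hence $W_1$ is constant on $\Gamma_1$, and it equals $W_1(x^*)=0$.

On $R_1$, write $W=\psi(x_2)$. Differentiating along $\Gamma_1$ shows that $\psi'$ and $\psi''$ equal the values of $W_2$ and $W_{22}$ on $\Gamma_1$. Thus
$$\psi''(x_2)=\frac{\sigma^2}{\sigma_2^2}\big(u_1(x_2)-1\big)\le0,\qquad \psi'(x_2^*)=\psi''(x_2^*)=0,\qquad\psi'(0)=\kappa_2.$$
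All derivatives up to order two therefore match across the interfaces, and $W$ is $C^2$ away from the origin. We have $\mathcal LW=u_1(x_2)-1$ on $R_1$ and $\mathcal LW=0$ on $R_0$. This proves (a).

On $\overline{\mathbb H}$, $\arg(\zeta_1w)\in[-\pi\alpha,0]$ and $\arg(\zeta_2w)\in[0,\pi\alpha]$. By (5.6),
$$W_{12}-W_{11}=-\chi\operatorname{Im}(\zeta_1w)\ge0,\qquad W_{12}-W_{22}=\chi\operatorname{Im}(\zeta_2w)\ge0.$$
Both differences are also nonnegative on $R_0,R_1,R_2$. Consequently, as $x$ moves along a level line from $(s,0)$ to $(0,s)$,
$$W_1\text{ is nondecreasing and }W_2\text{ is nonincreasing}.\tag{5.8}$$
On the whole positive $x_1$-axis we have $W_{11}=W_{12}$. So $W_2-W_1$ is constant there, and it equals $\psi'(0)=\kappa_2$. With (5.8), this proves (b).

For $r<0$, formula (5.7) reads $W_{11}=\operatorname{Re}(Z+\zeta_1^2w)-1$. Its derivative in $r$ is $N\operatorname{Re}D$, and $\operatorname{Re}D>0$. By Lemma 5.2(b), as $x_1$ runs from $0$ to $u_1(0)$, the function $W_{11}(x_1,0)$ first decreases strictly from $+\infty$, and then increases strictly to $0$. It is therefore first positive and then negative.

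By (5.5), $W_1(s,0)\to-\infty$ as $s\downarrow0$. So $W_1(\cdot,0)$ increases strictly from $-\infty$, and then decreases strictly to $0$ at $u_1(0)$. It has exactly one zero $\ell_1^*$ in $(0,u_1(0))$, and it is nonnegative exactly for $s\ge\ell_1^*$. Now (5.8) gives (c).

Finally, regard $\omega$ as a function of the position $y$ on the axis. Then
$$W_1(s,0)=\int_s^{u_1(0)}(1-y-\omega)\,dy\quad\text{for }s\le u_1(0),\qquad\text{where }0\le\omega\le KA/y.\tag{5.9}$$
Hence $-KA\log^+(1/s)\le W_1(s,0)\le\frac12$. By (5.8) and (b),
$$W_1(s,0)\le W_1(x)\le\kappa_1+W_2(0,s),$$
and $\kappa_1\le\sigma^2/\sigma_1^2$ by (3.4). This bounds the gradient, and integration bounds $W$. The bound on the Hessian follows from (5.4) and (5.6). ∎

#### Verifying optimality.

From now on we measure money in units of $b$ and time in units of $b^2/\sigma^2$. Then $b=\sigma=1$ and $\beta=\eta/2$, and the drift $\mu_j$ becomes $m_j=\mu_jb/\sigma^2$. In Problems I and II, $m_1+m_2=\eta/2$. The payoff in Problem I is
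$$\mathbb E\big[C_1(\tau)+C_2(\tau)\big]+\eta\,\mathbb E\Big[\frac12\int_0^\tau(1-S)\,dt-\sum_j\kappa_jL_j(\tau)\Big].\tag{5.10}$$

To avoid the singularity at the origin, let $\delta\in(0,1)$, and set
$$\lambda=1+\log(1/\delta),\qquad W^\delta(x)=W(x_1+\delta/2,\,x_2+\delta/2).$$
By Lemma 5.4, $W^\delta\in C^2(\mathbb R_+^2)$, and
$$\begin{gathered}\mathcal LW^\delta\le s-1+\delta\mathbf 1_{\{s<1\}},\qquad W^\delta_j-W^\delta_{j'}\le\kappa_j,\qquad W^\delta_j\ge0\ \text{ for }s\ge\ell_j^*-\delta,\\
|W^\delta-W|\le K\delta\lambda,\qquad|\nabla W^\delta|\le K\lambda,\qquad|\nabla^2W^\delta|\le K/\delta.\end{gathered}\tag{5.11}$$

*Upper bound.* Take any admissible strategy. The process $S$ is a standard Brownian motion started at $s$, less $C_1+C_2$. Optional stopping and Itô's formula for $e^{-S}$ give
$$\mathbb E\big[C_1(\tau)+C_2(\tau)\big]\le s,\qquad\mathbb E\int_0^\tau e^{-S}\,dt\le2.\tag{5.12}$$
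So (5.10) is well defined. On $\{\tau=\infty\}$ the time spent in $\{S\le2\}$ is finite, and $\int_0^\tau(1-S)\,dt=-\infty$. We may therefore assume that $\tau<\infty$ almost surely.

Let $F=W^\delta+K_1\delta\lambda(2-e^{-s})$, where $K_1$ is a large constant. By (5.11),
$$\mathcal LF\le s-1,\qquad F_j-F_{j'}\le\kappa_j,\qquad F_j\ge0\ \text{ for }s\ge\ell_j^*-\delta,\qquad F(0)\ge0.\tag{5.13}$$
Apply Itô's formula to $F(X)$ up to $\tau\wedge n$. At a jump, integrate $\nabla F$ along the segment from $X(t-)$ to $X(t)$. If $C_j$ jumps, this segment lies in $\{s\ge\ell_j\}$, because $S(t-)\ge S(t)\ge\ell_j$. Since $F$ and $\nabla F$ are bounded, we obtain
$$\mathbb E\Big[\frac12\int_0^{\tau\wedge n}(1-S)\,dt-\sum_j\kappa_jL_j(\tau\wedge n)\Big]\le F(x)-\mathbb EF(X(\tau\wedge n)).$$
Let $n\to\infty$, and then $\delta\to0$. This gives $V^{\rm I}\le s+\eta W$.

*The barrier strategy.* The following lemma is proved in Appendix A.

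**Lemma 5.5.** *Let $x\in\overline\Omega\setminus\{0\}$ and $a_1,a_2\ge1$. Let $U$ be a continuous adapted process with $U(0)=0$. There are continuous adapted nondecreasing processes $C_j,L_j$ on $[0,\tau)$, starting at zero, such that*
$$X_j=x_j+U_j-C_j+L_j-a_{j'}L_{j'}$$
*stays in $\overline\Omega\setminus\{0\}$, $C_j$ grows only on $\Gamma_j$, and $L_j$ grows only on $\{X_j=0\}$. Here $\tau=\lim_{r\downarrow0}\tau_r$, where $\tau_r=\inf\{t:S(t)\le r\}$.*

The initial payment does not change $W$, so we may assume that $x\in\overline\Omega\setminus\{0\}$. Use Lemma 5.5 with $a_j=1$ and $U_j=\sigma_jB_j$. The equalities in Lemma 5.4 give, for $T=\tau_r\wedge n$,
$$W(x)=\mathbb E\Big[W(X(T))+\frac12\int_0^T(1-S)\,dt-\sum_j\kappa_jL_j(T)\Big].$$
Since $S\le1$, the argument for (5.12) gives $\mathbb E\tau\le2e$ and $\mathbb EC_j(\tau-)<\infty$. Since $W$ is bounded, also $\mathbb EL_j(\tau-)<\infty$. Thus the controls extend continuously to $\tau$, and $X(\tau)=0$.

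Line $j$ pays only when $S\ge u_j(0)\ge\ell_j$, so the strategy is admissible. Letting $n\to\infty$ and $r\to0$ shows that the second expectation in (5.10) equals $W(x)$. The first equals $s$ by Wald's identity. This completes the proof of Theorem 3.1. ∎

### 5.2 Proof of Theorem 3.3

#### Computing the total cost.

By (5.6), $W_1-W_2=\chi\operatorname{Im}f$. This equals $\kappa_1$ on $(1,\infty)$ and $-\kappa_2$ on $(-\infty,0)$. Comparing with (5.5) gives $\kappa=\chi\alpha AM$. Together with (5.1), this proves item 1. In particular, $\kappa/K\le A\le K\kappa$.

#### Covering all small costs.

We claim that $(k,A)$ is feasible for all $k\in(0,1)$ and $A\le1/K$. By symmetry, it suffices to bound
$$I(k)=\frac1A\int_0^1\omega'(r)\,r^{-\gamma_1}(1-r)^{1-\gamma_2}\,dr$$
from below, uniformly in $k$. It is bounded when $k$ is bounded away from zero. For small $k$, replacing $(1-r)^{1-\gamma_2}$ by $1$ causes a bounded error. The substitution $r=ky$ then gives
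$$I(k)=\alpha k^{\alpha-\gamma_1}\Big[|\zeta_2|\int_1^{1/k}(y-1)^{\alpha-1}y^{-\gamma_1}dy-|\zeta_1|\,\mathrm B(\alpha,1-\gamma_1)\Big]+O(1).$$
If $\gamma_1\le\alpha$, the bracket tends to $+\infty$ as $k\to0$. If $\gamma_1>\alpha$, the ratio of its two terms tends to
$$\frac{|\zeta_2|\,\mathrm B(\alpha,\gamma_1-\alpha)}{|\zeta_1|\,\mathrm B(\alpha,1-\gamma_1)}=\frac{\sin^2\pi\gamma_1}{\sin\pi(\gamma_1+\alpha)\,\sin\pi(\gamma_1-\alpha)}=\frac{\sin^2\pi\gamma_1}{\sin^2\pi\gamma_1-\sin^2\pi\alpha}>1.$$
In both cases the bracket is positive for small $k$, which proves the claim.

Now fix a small $\kappa>0$. Write $M=M_0-AM_1(k)$, where $M_1$ is positive, bounded and continuous. Let $A(k)$ be the smaller root of $\chi\alpha A(M_0-AM_1(k))=\kappa$. It is continuous in $k$ and at most $K\kappa$, so $(k,A(k))$ is feasible.

Integrating (3.4) by parts gives
$$\kappa_2=\frac{\sigma^2}{\sigma_2^2}\int_0^kx_2(r)\,|\omega'(r)|\,dr\le K\omega(0).$$
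The function $x_2(r)\in[0,1]$ is jointly continuous in $(r,k,A)$ for $0<r<k$. After substituting $r=ky$, dominated convergence shows that $\kappa_2$ is continuous along the curve $(k,A(k))$. It tends to $0$ as $k\to0$. By symmetry $\kappa_1\to0$ as $k\to1$, so that $\kappa_2\to\kappa$. The intermediate value theorem proves item 2.

#### Bounding the floors and their effect.

We have $u_1(0)=1-\omega(0)\ge1-KA$. If $A$ is small, then $u_1(0)\ge\frac12$, and (5.9) gives
$$W_1(s,0)\ge\tfrac5{32}-KA\log(1/s)\qquad\text{for }s\le\tfrac14.$$
This is positive at $s=e^{-1/(8KA)}$, so $\ell_1^*\le e^{-1/(8KA)}$. If $A$ is bounded away from zero, so is $\kappa$, and the bound in item 3 holds after enlarging $K$.

For item 4, take $\delta=\max_j\ell_j^*$ in (5.13). Then $F_j\ge0$ everywhere, and hence $F\ge F(0)\ge0$. The proof of the upper bound now applies to every unrestricted strategy. It gives
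$$\widehat V^{\rm I}\le s+\eta F\le s+\eta W+K\eta\delta\lambda,$$
and $\delta\lambda\le K\sqrt\delta$. The barrier strategy gives the lower bound. ∎

### 5.3 Proof of Theorem 3.4

Here $\gamma_1=\gamma_2=\gamma$ and $\omega(r)=2^\alpha\Lambda|2r-1|^\alpha$. Put $p=1-\gamma=(1+\alpha)/2$. Then $M_0=\mathrm B(p,p)$, and the duplication formula gives
$$\frac1{M_0}\int_0^1\omega v\,dr=2^\alpha\Lambda\,\frac{\mathrm B(p,p)}{\mathrm B(\frac12,p)}=\Lambda.$$
By symmetry and the identity in (5.1), $Q(0)=Q(1)=\alpha M_0(1-2\Lambda)$. So the pair is feasible exactly when $\Lambda<\frac12$. The costs (3.4) are both equal to $\frac12\chi\alpha AM=H\Lambda(1-\Lambda)$.

Let $Z_0$ map $\mathbb H$ conformally onto the triangle with vertices $\zeta_1,\zeta_2,0$, with prevertices $0,1,\infty$. Let $P$ map $\mathbb H$ conformally onto the kite with vertices $\zeta_1^2,\zeta_1\zeta_2,\zeta_2^2,0$. By symmetry, its prevertices can be taken to be $0,\frac12,1,\infty$. The angles of the kite are $\pi\gamma,2\pi\gamma,\pi\gamma,2\pi\alpha$. The Schwarz–Christoffel formula gives
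$$Z_0'\propto(\xi(\xi-1))^{\gamma-1},\qquad P'\propto(\xi(\xi-1))^{\gamma-1}(\xi-\tfrac12)^{-\alpha},\qquad P=O(|\xi|^{-2\alpha}).$$
For $r\in[0,\frac12]$ and $y=(2r-1)^2$, it follows that
$$Z_0=\tfrac12\big(1+I_y(\tfrac12,\gamma)\big)\zeta_1+\tfrac12\big(1-I_y(\tfrac12,\gamma)\big)\zeta_2,$$
$$wP=\omega\,\big[I_y(\gamma,\gamma)\,\zeta_1+(1-I_y(\gamma,\gamma))\,\zeta_2\big].$$
For $r<0$, both $Z_0$ and $wP$ lie in $\zeta_1\mathbb R$. The symmetric statements hold for $r\ge\frac12$. Hence $Z_0-wP$ is bounded and satisfies (5.2).

Consider the quotient
$$\frac{Z-Z_0+wP}{\nu\,\xi^\gamma(\xi-1)^\gamma}.$$
It is real on $\mathbb R\setminus\{0,1\}$, so it extends by reflection to $\mathbb C\setminus\{0,1\}$. Its singularities have order at most $\gamma<1$, so they are removable, and it vanishes at infinity. By Liouville's theorem $Z=Z_0-wP$, which is (3.6). ∎

### 5.4 Proofs of Theorems 3.5 and 3.6

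We keep the scaled units. For a constant $c$ and a function $F$, consider
$$\Psi=s+\frac{2(m_1+m_2)}{\eta}-1+c+\eta F.$$
In Problem II this is $s+c+\eta F$. Let $\mathcal G=\frac12\mathcal L+\sum_jm_j\partial_j-\frac\eta2$ be the discounted generator without reinsurance. Then
$$\mathcal G\Psi=\frac\eta2\Big[\mathcal LF+1-s-c+2\sum_jm_jF_j-\eta F\Big],\tag{5.14}$$
$$\Psi_j-1=\eta F_j,\qquad\Psi_j-(1+\varepsilon_j)\Psi_{j'}=\eta\big[F_j-F_{j'}-\kappa_j-\eta\kappa_jF_{j'}\big].\tag{5.15}$$
For the lower bounds we use
$$G(s)=\int_0^s\int_r^1\big(1+\log(1/y)\big)\,dy\,dr,\qquad0\le s\le1.$$
It satisfies $G(0)=0$, $0\le G'\le2$ and $G''=-1-\log(1/s)$.

The barrier strategy exists by Lemma 5.5, with $a_j=1+\varepsilon_j$ and $U_j=m_jt+\sigma_jB_j$. Since $S\ge0$, we have $\sum_j(C_j+\varepsilon_jL_j)\le s+U_1+U_2$. The controls therefore extend continuously to $\tau$ on $\{\tau<\infty\}$, and the strategy is admissible. As before, for lower bounds it suffices to consider $x\in\overline\Omega$.

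#### The upper bound in Theorem 3.5.

Let $\delta\ge\eta$ and $\theta=K_1\delta\lambda$, and suppose that $\theta\le1$. Take $c=0$ and
$$F=(1-\theta)W^\delta+3\theta(2-e^{-s}).$$
Then $|F|\le K$ and $|\nabla F|\le K\lambda$, with $K$ independent of $K_1$. Since $1-s-3e^{-s}\le-1$, the bracket in (5.14) is at most $-\theta+\delta+K\eta\lambda$. The bracket in (5.15) is at most $\kappa_j(-\theta+K\eta\lambda)$. Also, $F(0)\ge3\theta-K\delta\lambda$. For large $K_1$, we conclude that
$$\mathcal G\Psi\le0,\qquad\Psi_j\le(1+\varepsilon_j)\Psi_{j'},\qquad\Psi_j\ge1\ \text{ for }s\ge\ell_j^*-\delta,\qquad\Psi(0)\ge0.$$

Apply Itô's formula to $e^{-\eta t/2}\Psi(X)$, treating jumps as in Section 5.1. The function $\Psi$ is bounded below and has bounded gradient, so
$$V^{\rm II}\le\Psi\le s+\eta W+K\eta\theta.$$
The choice $\delta=\eta$ gives the stated upper bound.

For $\widehat V^{\rm II}$, choose $\delta=\max(\eta,\ell_1^*,\ell_2^*)$. Then $\Psi_j\ge1$ and $\Psi\ge0$ everywhere, so the same argument applies to unrestricted strategies. Theorem 3.3(3) shows that $\theta\le1$ for small $\eta$ and $\kappa$, and gives the additional error term.

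#### The lower bound in Theorem 3.5.

Take $c=0$, $\theta=K_1\eta\le1$ and $F=(1+\theta)W-2\theta G(s)$ on $\overline\Omega$. By Lemma 5.4, for large $K_1$:

- the bracket in (5.14) is at least $(\theta-K\eta)(1+\log(1/s))\ge0$;
- on $\Gamma_j$ we have $F_j\le0$, so that $\Psi_j\le1$;
- on $\{x_j=0\}$, the bracket in (5.15) equals $\kappa_j(\theta-\eta F_{j'})$, which is nonnegative because $F_{j'}\le K$.

Apply Itô's formula up to $\tau_r\wedge n$, and let $n\to\infty$ and $r\to0$. Since $\Psi$ is continuous on $\overline\Omega$,
$$\Psi(x)\le\mathbb E\Big[\int_0^\tau e^{-\eta t/2}\,d(C_1+C_2)+e^{-\eta\tau/2}\,\Psi(0)\Big].\tag{5.16}$$
Here $\Psi(0)=0$ and $\Psi\ge s+\eta W-K\eta^2$. This completes the proof of Theorem 3.5. ∎

#### The upper bound in Theorem 3.6.

By (5.9), $W(u_1(0),0)=\int_0^{u_1(0)}y(1-y-\omega)\,dy\ge\frac16-KA$. So $\overline W>0$ for small $\kappa$.

From here on, constants may depend on all the fixed data. Each $m_j$ is a fixed positive multiple of $b$, and $\eta$ is a fixed multiple of $b^2$. Take
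$$\delta=K_0b,\qquad\theta=K_1\delta\lambda,\qquad c=2\theta,\qquad F=(1-\theta)W^\delta.$$
We first choose $K_0$ large, then $K_1$ large, and then $b$ small.

For small $b$ we have $\Psi\ge0$ and $\Psi_j\ge\frac12$. By (5.11), the generator with retentions $(q_1,q_2)$, applied to $\Psi$, exceeds $\mathcal G\Psi$ by at most
$$\sum_j(1-q_j)\big(-m_j/2+K\eta/\delta\big).$$
This is nonpositive for large $K_0$. The bracket in (5.14) is at most $-\theta+\delta+Kb\lambda$, which is nonpositive for large $K_1$. The dividend and transfer inequalities hold as in the proof of Theorem 3.5.

At a restart, again for large $K_1$,
$$\Psi(y)-\Psi(0)\le y_1+y_2+\eta(1-\theta)(\overline W+K\delta\lambda)\le y_1+y_2+\eta\overline W.$$
The right side is the scaled price of the restart. An admissible strategy restarts only finitely often in bounded time. Itô's formula therefore gives $V^{\rm III}\le\Psi$.

#### The lower bound in Theorem 3.6.

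Take $\theta=K_1b$, $c=-\theta$ and $F=(1+\theta)W-K_0bG(s)$ on $\overline\Omega$. For small $b$, the bracket in (5.14) is at least $(K_0-K)b(1+\log(1/s))$, which is nonnegative for large $K_0$. The boundary inequalities hold as before. Hence (5.16) holds for each cycle between restarts.

For large $K_1$ we have $F(\bar x)\ge\overline W$, that is,
$$\Psi(0)\le\Psi(\bar x)-\bar x_1-\bar x_2-\eta\overline W.$$
The cycles that start at $\bar x\ne0$ are independent and identically distributed, with positive length. So the expected discounted refinancing payments are finite. Iterating (5.16) shows that the payoff is at least $\Psi(x)$.

Both bounds equal $s+2(m_1+m_2)/\eta-1+O(b\log(1/b))$. Multiplying by $b$ restores the original units and proves Theorem 3.6. ∎

## 6 Conclusion

Costly transfers make the dividend problem for two collaborating lines two-dimensional. Under the cost-of-capital criterion, with compulsory rescue and with costs and floors satisfying (3.4) and (3.5), it can still be solved exactly. The Hessian of the value function is a conformal coordinate, and in that coordinate the free boundary problem is linear.

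Three questions remain open. The discounted problems are solved here only asymptotically, because drift and discounting break the harmonic structure. The problem without floors is solved only up to an error that is exponentially small as the costs vanish. Costs outside the feasible family, which for symmetric lines ends at $\kappa_j=H/4$, are not treated.

## References

Albrecher, H., Azcue, P., and Muler, N. (2017). Optimal dividend strategies for two collaborating insurance companies. *Advances in Applied Probability* 49(2), 515–548.

Asmussen, S., and Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. *Insurance: Mathematics and Economics* 20(1), 1–15.

Baiocchi, C. (1972). Su un problema di frontiera libera connesso a questioni di idraulica. *Annali di Matematica Pura ed Applicata* 92, 107–127.

Boonen, T. J., and Dela Vega, E. J. C. (2025). Optimal dividend, reinsurance and capital-injection strategies for collaborating business lines: the case of excess-of-loss reinsurance. arXiv:2511.11383.

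Boonen, T. J., Dela Vega, E. J. C., and Garces, L. P. D. M. (2026). Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350.

Boonen, T. J., Dela Vega, E. J. C., and Zou, B. (2025). Optimal dividend, reinsurance, and capital injection strategies for an insurer with two collaborating business lines. arXiv:2508.08130.

Budhiraja, A., and Ross, K. (2008). Optimal stopping and free boundary characterizations for some Brownian control problems. *Annals of Applied Probability* 18(6), 2367–2391.

Chen, X., and Qian, S. (2026). Regularity of concave singular control value functions. arXiv:2609.23028.

De Angelis, T., Ferrari, G., and Moriarty, J. (2014). A solvable two-dimensional singular stochastic control problem with non convex costs. arXiv:1411.2428.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2, 433–443.

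Grandits, P. (2019). A two-dimensional dividend problem for collaborating companies and an optimal stopping problem. *Scandinavian Actuarial Journal* 2019(1), 80–96.

Gu, J.-W., Steffensen, M., and Zheng, H. (2018). Optimal dividend strategies of two collaborating businesses in the diffusion approximation model. *Mathematics of Operations Research* 43(2), 377–398.

Højgaard, B., and Taksar, M. (1999). Controlling risk exposure and dividends payout schemes: insurance company example. *Mathematical Finance* 9(2), 153–182.

Jeanblanc-Picqué, M., and Shiryaev, A. N. (1995). Optimization of the flow of dividends. *Russian Mathematical Surveys* 50(2), 257–277.

Jeon, J., Kim, T., and Oh, J. (2026). Optimal consumption and trading with CRRA utility and proportional costs on two stocks. arXiv:2612.21309.

Miller, M. H., and Orr, D. (1966). A model of the demand for money by firms. *Quarterly Journal of Economics* 80(3), 413–435.

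Muskhelishvili, N. I. (1953). *Singular Integral Equations*. Noordhoff.

Paulsen, J. (2003). Optimal dividend payouts for diffusions with solvency constraints. *Finance and Stochastics* 7(4), 457–473.

Polubarinova-Kochina, P. Ya. (1962). *Theory of Ground Water Movement*. Princeton University Press.

Soner, H. M., and Shreve, S. E. (1989). Regularity of the value function for a two-dimensional singular stochastic control problem. *SIAM Journal on Control and Optimization* 27(4), 876–907.

## Appendix A. Proof of Lemma 5.5

Put $h_j(y)=u_j(y)-y$ for $0\le y\le x^*_{j'}$, and $h_j(y)=x_j^*$ for larger $y$. By Lemma 5.3, $h_j$ is positive and $C^1$, with $h_j'(x^*_{j'})=0$, and
$$\overline\Omega=\{0\le x_1\le h_1(x_2),\ \ 0\le x_2\le h_2(x_1)\}.$$
Each point of $\overline\Omega\setminus\{0\}$ has a neighborhood of one of the following types.

1. At most one constraint can bind. The one-dimensional Skorokhod formula gives the corresponding control.

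2. The point is $(u_1(0),0)$, or the corresponding point on the other axis. Only $L_2$ and $C_1$ act. Since $C_1$ does not affect $X_2$, the Skorokhod formula determines first $L_2$ and then $C_1$.

3. The point is $x^*$. Only $C_1$ and $C_2$ act, and they must solve
$$C_j(t)=\sup_{t'\le t}\Big(x_j+U_j(t')-h_j\big(x_{j'}+U_{j'}(t')-C_{j'}(t')\big)\Big)^+,\qquad j=1,2.$$
Modify each $h_j$ outside a small neighborhood of $x^*_{j'}$ so that its Lipschitz constant is at most $\frac12$. The right side is then a contraction in the supremum norm on bounded time intervals.

In each case there is a unique continuous adapted solution up to the exit from the neighborhood. If this solution starts at time $t_0$, then $|X(t)-X(t_0)|$ is at most a constant times $\sup_{t_0\le t'\le t}|U(t')-U(t_0)|$.

Fix $r>0$, and cover the compact set $\overline\Omega\cap\{s\ge r\}$ by finitely many such neighborhoods. By the Lebesgue number lemma, we can concatenate local solutions so that each one runs until $X$ has moved a fixed positive distance. By the preceding bound and the continuity of $U$, only finitely many steps occur in bounded time. This defines the solution up to $\tau_r$. Local uniqueness makes the solutions for different $r$ consistent, and letting $r\downarrow0$ proves the lemma. ∎
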